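# Link Recommendation between Arbitrary Users: Bicriteria Guarantees for Influence Diffusion under Per-User Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender shows each user of a social network a short list of accounts to follow. Known worst-case guarantees for choosing such links to spread influence require every link to start at a seed. We remove this requirement when budgets are set per user. Candidate links may join any two users, and user $v$ may receive $b_v$ of them. The objective is not submodular, and we show that it is NP-hard to approximate within $n^{\gamma}$ for a constant $\gamma>0$.

Longer lists overcome this barrier. Under the linear threshold model, lists $O(1/\varepsilon)$ times longer give an $O(n^{\varepsilon})$-approximation in polynomial time, and lists $O(\eta^{-1}\log n)$ times longer attain a $1-\eta$ fraction of the optimum. The only assumption is that the longer lists still give valid weights. Under the independent cascade model the same holds with factors $O(\chi^2/\varepsilon^2)$ and $O(\chi^2\eta^{-1}\log^2 n)$, provided that reverse reachable sets in the augmented networks have expected size at most $\chi$, counted in live edges. Both results follow from a guarantee that holds for every user simultaneously. We also prove that polynomial dependence on $\chi$ is necessary for the $O(n^\varepsilon)$ guarantee unless NP $\subseteq$ BPP, and that the version with one global budget is as hard as Densest $k$-Subgraph even with extra links.

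## 1 Introduction

A link recommender changes who hears from whom, so it helps to decide how far a message travels in an online social network. Influence maximization (IM) [15] treats the network as fixed and chooses the sources of the message. Influence maximization with augmentation (IMA), introduced by D'Angelo et al. [9], fixes the sources and chooses $k$ new links. Chen, Song and Tang [6] give a scalable $(1-1/\mathrm e-\varepsilon)$-approximation for IMA under the independent cascade (IC) model.

These guarantees need every new link to start at a seed. Such a link acts as an extra seed that fires with some probability [6, Lemma 4.1], and the objective is submodular. However, most links that a recommender can plausibly propose join two ordinary users. These links are complementary, since one may be worthless until another brings the message to its tail. Earlier work handles them through surrogate objectives or data-dependent bounds. With a global budget, no constant factor is achievable unless P = NP [4].

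We study the budget imposed by a "Who to Follow" panel, in which each user receives a bounded number of suggestions. It is natural to give each user the accounts most likely to pass the message on. This rule is exact on acyclic networks under the linear threshold (LT) model. In general, a suggested account may only repeat what the user's audience would have heard anyway. The resulting errors multiply along paths and make the problem hard within a polynomial factor.

We show that longer lists control these errors. If our list omits a link of the optimal solution, then it contains many unused links that rank at least as high. We charge the omitted link to them. The total charge is a statistic of a reverse reachable (RR) set, which we bound by a power of the true activation probability.

**Contributions.** Let OPT be the best spread within the original budgets, and let $\alpha$ be the factor by which the lists are lengthened.

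1. We present RUB (**R**anking by **U**pper **B**ounds). Under LT, if the longer lists give valid weights, it achieves spread $\Omega(\mathrm{OPT}/n^{\varepsilon})$ with $\alpha=O(1/\varepsilon)$ and $(1-\eta)\mathrm{OPT}$ with $\alpha=O(\eta^{-1}\log n)$. It also competes, at each user, with the solution that is best for that user (Theorem 5.1 and Corollary 5.2).
2. Under IC, RUB has these guarantees with $\alpha=O(\chi^2/\varepsilon^2)$ and $\alpha=O(\chi^2\eta^{-1}\log^2n)$, where $\chi$ bounds the expected RR set size under the longer lists. A second algorithm obtains the latter guarantee when only the optimal network obeys this bound (Theorem 5.3).
3. We prove $n^\gamma$-hardness for $\alpha=1$ in both models. Under IC it persists for every constant $\alpha$ once $\chi$ may be polynomial in $\alpha$ (Theorem 6.1). With a global budget, the Exponential Time Hypothesis (ETH) forbids making both the budget increase and the ratio polylogarithmic (Theorem 6.3).

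To our knowledge, these are the first nontrivial worst-case guarantees for the true spread with arbitrary candidate links in networks with cycles. They are bicriteria, and, as in [6], they concern the total spread and not its increase. The running times are polynomial but not near-linear, and we report no experiments.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 develops RUB, Section 5 proves the guarantees, and Section 6 proves the lower bounds. Section 7 concludes.

## 2 Related Work

### 2.1 Influence Maximization

Kempe et al. [15] formulate IM under IC and LT and give live-edge descriptions of both models. Borgs et al. [3] introduce reverse influence sampling, which Tang et al. [21] refine. Seddighin [20] and Zhang [23] have recently made the running time nearly linear for every budget. These algorithms all rely on submodularity in the seed set.

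### 2.2 Diffusion-Aware Link Manipulation

Links from seeds are treated under IC in [6, 9] and under LT by Corò et al. [8]. Chen and Tang [7] allow uncertain seeds, lose submodularity, and optimize submodular upper and lower bounds.

For general links, Khalil et al. [16] study a supermodular objective under LT, and Yang et al. [22] use sandwich bounds on acyclic networks. Castiglioni et al. [4] rule out constant factors for a global budget under IC. Per-user limits appear in Chaoji et al. [5], who bound the new edges incident to a user, and in Huang et al. [14], who bound outgoing edges. Both work with surrogates built from most probable paths containing at most one newly inserted edge. We bound incoming links and count all paths.

The closest algorithmic precedent is PageRank optimization under per-page constraints, which Fercoq et al. [11] solve as a Markov decision process. RUB borrows the idea of value iteration from that setting, although activation probabilities obey no Bellman equation.

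Our Lemmas 4.2 and 4.3 are related in spirit to the gluing inequality for undirected percolation conjectured by Kozma and Nitzan [17] and since proved (see [12]). We do not use that result. The step from a tail bound to a fractional moment is Kolmogorov's classical argument.

## 3 Preliminaries

### 3.1 Problem Definition

Let $G=(V,E)$ be a directed network with $n\ge2$ nodes, and let $S\ne\emptyset$ be a seed set. Let $E_{\mathcal C}\subseteq (V\times V)\setminus E$ be any set of candidate links, and put $m=|E|+|E_{\mathcal C}|$. Every edge or candidate $e=\langle u,v\rangle$ has a weight $p_e\in(0,1]$. Edges entering seeds have no effect, so we delete them. For $A\subseteq E_{\mathcal C}$, write $G(A)=(V,E\cup A)$.

We use the live-edge form of both models [15].

* Under IC, each edge $e$ is live independently with probability $p_e$.
* Under LT, each node independently picks at most one incoming edge to be live, picking $e$ with probability $p_e$. The network is *valid* if the weights entering each node sum to at most 1.

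A node is active if a live path leads to it from $S$. Let $r_A(t)$ be the probability that $t$ is active in $G(A)$, and let $\sigma(A)=\sum_t r_A(t)$. Both are nondecreasing in $A$.

**Definition 3.1 (IMA with per-user budgets).** Each node $v$ has an integer budget $0\le b_v\le n$. The *list* $A_v$ consists of the links of $A$ that enter $v$. The set $A$ is *$\alpha$-feasible* if $|A_v|\le\alpha b_v$ for all $v$, and *feasible* if it is 1-feasible. The benchmark is $\mathrm{OPT}=\max\{\sigma(B):B\text{ feasible}\}$.

**Table 1: Frequently used notation**

| Notation | Description |
|---|---|
| $A$, $B$ | The algorithm's links and a feasible competitor |
| $r_A(t)$, $\sigma(A)$ | Activation probability and spread in $G(A)$ |
| $R_A(t)$ | The RR set of $t$ in $G(A)$ |
| $\tau_A(v,t)$ | $\Pr[v\in R_A(t)]$ |
| $\chi(A)$ | The largest expected RR set size, counted in live edges |
| $\psi$ | An upper bound on $r_B$ for all feasible $B$ |

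Inequalities between functions on $V$ are pointwise.

### 3.2 Reverse Influence Sampling

The RR set $R_A(t)$ consists of the nodes with a live path to $t$ in $G(A)$, including $t$ itself [3].

Under LT, at most one simple live path leads to $t$ from $S$, or from a given node $v$. Hence $r_A(t)$ and $\tau_A(v,t)$ are sums, over the corresponding simple paths, of products of weights.

Under IC, we use two classical inequalities. Increasing events are positively correlated (Harris [13]). The probability that several connections occur along edge-disjoint live paths is at most the product of their probabilities (BK [2]). We also define

$$\chi(A)=\max_t\Big(1+\sum_{e=\langle u,v\rangle\in E\cup A}p_e\,\tau_A(v,t)\Big).$$

The event $v\in R_A(t)$ does not depend on the edges entering $v$. The sum is therefore the expected number of live edges with head in $R_A(t)$, and $\mathbb E|R_A(t)|\le\chi(A)$. If the weights entering every node sum to at most $\lambda<1$, summing over walks gives $\chi(A)\le1/(1-\lambda)$.

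The next lemma is the tree-graph bound of Aizenman and Newman [1], written for directed networks.

**Lemma 3.2.** *Consider an IC network with $\mathbb E|R(v)|\le x$ for all $v$. For every node $t$, event $\mathcal E$ and integer $j\ge1$,*
$$\mathbb E\big[|R(t)|\,\mathbf 1_{\mathcal E}\big]\le 2jx^2\Pr[\mathcal E]^{1-1/j}.$$

*Proof.* Suppose $v_1,\dots,v_j\in R(t)$. Start with a simple live path from $v_1$ to $t$. For $i=2,\dots,j$, follow a simple live path from $v_i$ toward $t$ until it first meets the tree built so far. This splits one of the $2i-3$ existing segments, where segments of length zero are allowed.

The result has $2j-1$ edge-disjoint segments and one of at most $(2j)^j$ shapes. Fix a shape, apply BK, and sum over the positions of the leaves and then the branch points, moving toward $t$. Each segment contributes a factor of at most $x$. Thus $\mathbb E|R(t)|^j\le(2j)^jx^{2j-1}$. Since $x\ge1$, Hölder's inequality finishes the proof. ∎

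## 4 A Bicriteria Algorithm for Per-User Budgets

Fix an integer $L\ge1$ and let $\alpha=L+1$. For $\psi:V\to[0,\infty)$, the *score* of a candidate $e=\langle u,v\rangle$ is $p_e\psi(u)$. Let $\mathrm{Top}(\psi)$ contain, for each $v$, the $\alpha b_v$ candidates entering $v$ with the highest scores, or all of them if there are fewer. Under LT, we assume throughout that $G(A)$ is valid for every $\alpha$-feasible $A$.

### 4.1 An Upper Bound via RR Sets

Define

$$M_A\psi(t)=\begin{cases}\mathbb E\big[\max_{u\in R_A(t)}\psi(u)\big]&\text{under LT},\\[4pt] \psi(t)+\sum_{e=\langle u,v\rangle\in E\cup A}\psi(u)\,p_e\,\tau_A(v,t)&\text{under IC}.\end{cases}$$

In both models, $M_A$ is monotone, subadditive and positively homogeneous in $\psi$. The following lemma turns one upper bound on the unknown optimum into another.

**Lemma 4.1.** *Let $B$ be feasible, let $\psi\ge r_B$, and let $A=\mathrm{Top}(\psi)$. Then*
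$$r_B\le r_A+\tfrac1L M_A\psi .$$

*Proof.* Let $H=A\cap B$. A simple path from $S$ to $t$ in $G(B)$ either lies in $G(H)$ or has a last link $\langle u,v\rangle$ in $B\setminus A$. Split the path at that link. The path-sum formula under LT, or BK under IC, gives

$$r_B(t)\le r_H(t)+\sum_{e=\langle u,v\rangle\in B\setminus A}r_B(u)\,p_e\,\tau_H(v,t).$$

Suppose $B_v\setminus A\ne\emptyset$. Then $A_v$ has $(L+1)b_v$ links, and at least $Lb_v$ of them lie outside $B$. Each scores at least as high as each of the at most $b_v$ links of $B_v\setminus A$. Using $r_B\le\psi$ and $r_H\le r_A$, we obtain

$$r_B(t)\le r_A(t)+\frac1L\sum_{e=\langle u,v\rangle\in A\setminus B}\psi(u)\,p_e\,\tau_H(v,t).$$

It remains to bound the sum by $M_A\psi(t)$. Under IC this follows from $\tau_H\le\tau_A$.

Under LT, sample the picks in $G(A)$. For $e=\langle u,v\rangle\in A\setminus B$, consider the event that $v\in R_H(t)$ and $v$ picks $e$. It has probability $p_e\tau_H(v,t)$ and implies $u\in R_A(t)$. These events are disjoint, because the backward walk from $t$ in $G(H)$ stops at its first pick outside $E\cup H$. The bound follows. ∎

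### 4.2 Controlling the Error Term

We next show that $M_A$ increases the function $r_A^{1-\varepsilon}$ by a bounded factor. In this subsection $\varepsilon\in(0,1)$, $\beta=1-\varepsilon$ and $r=r_A$.

**Lemma 4.2.** *In every valid LT network, $M_A(r^{\beta})\le(4/\varepsilon)\,r^{\beta}$.*

*Proof.* Follow the picks backward from $t$, visiting $x_0=t,x_1,\dots$. The walk ends when it reaches a seed (*success*), when a non-seed picks nothing, or when it returns to a visited node (*collision*). Let $X=\max_i r(x_i)$. If the walk collides at $x_c$, let $Y=\max_{i\le c}r(x_i)$, and otherwise let $Y=0$. Note that $Y\le X$.

Fix $\theta>0$. On the event $X\ge\theta$, let $u$ be the first node of the walk with $r(u)\ge\theta$, and let $D$ be the set of earlier nodes. Condition on the walk up to $u$. This reveals only the picks of $D$. Redrawing these picks produces a fresh walk from $u$, which succeeds with probability $r(u)$.

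The fresh walk agrees with the rest of the original walk until it enters $D$. If it succeeds without entering $D$, the original walk succeeds. If it first enters $D$ at $x_c$, the original walk collides at $x_c$, so $r(x_c)\le Y<\theta$. In that case the path-sum formula shows that the fresh walk goes on to succeed with conditional probability at most $r(x_c)$. Averaging over the conditioning gives

$$\theta\Pr[X\ge\theta]\le r(t)+\mathbb E\big[Y\,\mathbf 1\{Y<\theta\le X\}\big].$$

Equivalently,

$$\theta\Pr[Y\ge\theta]+\mathbb E\big[(\theta-Y)\,\mathbf 1\{Y<\theta\le X\}\big]\le r(t).$$

Both terms are nonnegative. Using the first at $\theta/2$ and the second at $\theta$, we get

$$\Pr[X\ge\theta]\le\Pr[Y\ge\theta/2]+\Pr[Y<\theta/2,\ X\ge\theta]\le 4r(t)/\theta .$$

Therefore

$$M_A(r^\beta)(t)=\mathbb E[X^\beta]\le\int_0^\infty\beta\theta^{\beta-1}\min\{1,4r(t)/\theta\}\,d\theta=\frac{(4r(t))^\beta}{\varepsilon}.\qquad∎$$

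**Lemma 4.3.** *In every IC network, $M_A(r^\beta)\le160\,\chi(A)^2\varepsilon^{-2}\,r^\beta$.*

*Proof.* We first show that in any IC network with $\mathbb E|R(v)|\le x$ for all $v$,

$$\sum_u\tau(u,t)\,r(u)^\beta\le40x^2\varepsilon^{-2}\,r(t)^\beta. \tag{1}$$

Fix $\theta\in(0,1]$ and let $k=\lceil1/\theta\rceil\le2/\theta$. Sample a live-edge graph $\omega$, and run $k$ cascades from $S$ one after another. The first time a node is activated in any cascade, read the states of its outgoing edges from $\omega$. In later cascades, use new coins for that node. No coin is read twice, so the cascades are independent and correctly distributed.

Let $W$ be the union of the $k$ active sets. No live edge of $\omega$ leaves $W$. Given $W$, the edges of $\omega$ with tails outside $W$ are unread and keep their original law.

Take $R(t)$ in $\omega$, and let $N_\theta$ count its nodes $u$ with $r(u)\ge\theta$. If $u\in R(t)$ and $t\notin W$, then a live path from $u$ to $t$ lies entirely outside $W$. Hence, for $r(u)\ge\theta$,

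$$\Pr[u\in R(t),\ t\notin W]\le(1-r(u))^k\,\tau(u,t)\le\tau(u,t)/\mathrm e .$$

Summing over these $u$ gives $(1-1/\mathrm e)\,\mathbb E N_\theta\le\mathbb E[|R(t)|\mathbf 1\{t\in W\}]$. Moreover, $\Pr[t\in W]\le2r(t)/\theta$. Lemma 3.2 with $j=\lceil2/\varepsilon\rceil\le3/\varepsilon$ now yields

$$\mathbb E N_\theta\le\frac{19x^2}{\varepsilon}\Big(\frac{r(t)}\theta\Big)^{1-\varepsilon/2}\qquad\text{for }\theta\ge r(t).$$

For smaller $\theta$ we use $\mathbb EN_\theta\le x$. The left side of (1) equals

$$\int_0^1\beta\theta^{\beta-1}\,\mathbb EN_\theta\,d\theta\le x\,r(t)^\beta+38x^2\varepsilon^{-2}r(t)^\beta,$$

which proves (1).

Now subdivide each edge $e=\langle u,v\rangle$ of $G(A)$ by a new node $z_e$, with weight 1 on $\langle u,z_e\rangle$ and weight $p_e$ on $\langle z_e,v\rangle$. Then $r(z_e)=r(u)$ and $\tau(z_e,t)=p_e\tau_A(v,t)$. Every RR set of the subdivided network has expected size at most $2\chi(A)$. Applying (1) to that network proves the lemma. ∎

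### 4.3 Putting It Together

RUB starts from the trivial upper bound $\psi=1$ and applies Lemma 4.1 until the bound stops improving. The parameter $\zeta$ is an additive tolerance, and $\delta$ is the failure probability.

**Algorithm 1: RUB**

*Input:* $G,S,E_{\mathcal C},(b_v),L,\zeta,\delta$. *Output:* an $(L+1)$-feasible set $A$.

1. Set $\psi(t)\gets1$ for every $t$.
2. Set $A\gets\mathrm{Top}(\psi)$.
3. Using fresh RR sets, compute an estimate $\bar g$ of $g=r_A+\frac1LM_A\psi$. Set $\hat g\gets\frac32(\bar g+\zeta)$.
4. If $\psi\le2\hat g$, return $A$.
5. Set $\psi\gets\min\{\psi,\hat g\}$ and go to Step 2.

One reverse search from $t$ gives an unbiased sample of $g(t)$ in $[0,m+2]$. The sample is the indicator that the RR set meets $S$, plus $1/L$ times a second term. Under LT, that term is the maximum of $\psi$ on the RR set. Under IC, it is $\psi(t)$ plus the sum of $\psi(u)$ over live edges $\langle u,v\rangle$ with $v$ in the RR set. Step 3 averages

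$$N=\big\lceil20(m+2)\zeta^{-1}\ln(2nT/\delta)\big\rceil$$

samples for each $t$, where $T=1+n\log_2(1/\zeta)$.

## 5 Theoretical Analysis

### 5.1 Analysis of RUB

**Theorem 5.1.** *Let $\varepsilon,\eta,\zeta,\delta\in(0,1)$, and suppose that one of the following holds.*

* *The model is LT, $\alpha=1+\lceil32/(\varepsilon\eta)\rceil$, and $G(A)$ is valid for every $\alpha$-feasible $A$.*
* *The model is IC, $\alpha=1+\lceil1280\chi^2/(\varepsilon^2\eta)\rceil$, and $\chi(A)\le\chi$ for every $\alpha$-feasible $A$.*

*Then RUB with $L=\alpha-1$ runs in time polynomial in $n$, $m$, $1/\zeta$ and $\log(1/\delta)$, and returns an $\alpha$-feasible set $A$. With probability at least $1-\delta$, for every feasible $B$ and every node $t$,*

$$r_B(t)\le r_A(t)+\eta\big(r_A(t)^{1-\varepsilon}+\zeta\big). \tag{2}$$

For example, suppose that the existing and candidate weights entering each node sum to at most $\lambda$. The LT condition holds if $\lambda\le1$, and the IC condition holds with $\chi=1/(1-\lambda)$ if $\lambda<1$. We prove the two parts of the theorem separately.

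**Time Complexity.** We always have $\hat g\ge\zeta$, so $\zeta\le\psi\le1$. Every round except the last at least halves some $\psi(t)$. There are therefore at most $T$ rounds. Each sorts the candidates and performs $nN$ reverse searches of cost $O(n+m)$.

**Approximation Guarantee.** A sample has variance at most $(m+2)g(t)$. By Bernstein's inequality,

$$\Pr\big[|\bar g(t)-g(t)|>(g(t)+\zeta)/3\big]\le2\exp\Big(-\frac{N\zeta}{20(m+2)}\Big)\le\frac{\delta}{nT}.$$

Hence, with probability at least $1-\delta$, every round satisfies

$$g+\zeta\le\hat g\le2(g+\zeta).$$

Assume this event, and let $B$ be any feasible set. Initially $\psi\ge r_B$. Whenever this holds, Lemma 4.1 gives $\hat g\ge g\ge r_B$, so Step 5 preserves it. In particular, in the last round,

$$r_B\le r_A+\tfrac1LM_A\psi. \tag{3}$$

Let $C=4/\varepsilon$ under LT and $C=160\chi^2/\varepsilon^2$ under IC, so that $L\ge8C/\eta$. Put $h=r_A^{1-\varepsilon}+\zeta$. Since $M_A\mathbf 1\le C$, Lemmas 4.2 and 4.3 give $M_Ah\le Ch$.

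Let $K=\max_t\psi(t)/h(t)$ for the final $\psi$. The stopping rule gives

$$\psi\le4\Big(r_A+\zeta+\frac1LM_A\psi\Big)\le4h+\frac{4KC}{L}h\le\Big(4+\frac K2\Big)h .$$

Thus $K\le8$ and $M_A\psi\le8Ch$. Substituting into (3) proves (2). ∎

**Corollary 5.2.** *Let $\sigma_0\ge1$ be a known lower bound on OPT, for instance $\sigma_0=1$. Under the validity or $\chi$ condition of Theorem 5.1, RUB achieves the following in polynomial time with probability at least $1-\delta$.*

| Guarantee | $\alpha$ under LT | $\alpha$ under IC |
|---|---|---|
| $\sigma(A)\ge\mathrm{OPT}/(1+n^\varepsilon)$ | $O(1/\varepsilon)$ | $O(\chi^2/\varepsilon^2)$ |
| $\sigma(A)\ge(1-\eta)\mathrm{OPT}$ | $O\big(\eta^{-1}\log\frac{3n}{\sigma_0}\big)$ | $O\big(\chi^2\eta^{-1}\log^2\frac{3n}{\sigma_0}\big)$ |

*Proof.* Take $\zeta=1/n$ and sum (2) over $t$. Concavity and $\sigma(A)\ge1$ give

$$\mathrm{OPT}\le\sigma(A)+2\eta\,n^\varepsilon\sigma(A)^{1-\varepsilon}.$$

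Setting $\eta=1/2$ proves the first row. For the second, take $\varepsilon=1/\ln(3n/\sigma_0)$. We may assume $\sigma(A)\le\mathrm{OPT}$. Then $n^\varepsilon\sigma(A)^{1-\varepsilon}\le\mathrm e\cdot\mathrm{OPT}$, and it suffices to rescale $\eta$. ∎

**Remark.** In (2), the competitor $B$ may depend on $t$. A single output therefore serves every target audience, up to the stated error. Also, if a constant fraction of the network is known to be reachable within budget, then constant $\alpha$ gives a $1-\eta$ fraction of the optimum for fixed $\eta$ and $\chi$.

### 5.2 Candidates with Large Probabilities

Under IC, long lists of high-probability links may violate the bound on $\chi(A)$. With polylogarithmic $\alpha$, it is enough that the competitor satisfies this bound.

**Theorem 5.3.** *Consider any IC instance, and let $\chi\ge1$, $\eta,\delta\in(0,1)$ and $\zeta\in(0,1/2]$. In time polynomial in $n,m,\chi,1/\eta,1/\zeta$ and $\log(1/\delta)$, one can compute a set $A$ with the following properties, which hold with probability at least $1-\delta$. The set $A$ is $O(\chi^2\eta^{-1}\log^2(1/\zeta))$-feasible, and*

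$$r_B\le r_A+\eta(r_A+\zeta)$$

*for every feasible $B$ with $\chi(B)\le\chi$.*

*Proof.* Realize all networks on one live-edge graph over $E\cup E_{\mathcal C}$, and let $Z_A$ be the active set of $G(A)$. For $e=\langle u,v\rangle\notin A$, put

$$\Delta_A(e)=r_{A\cup\{e\}}(v)-r_A(v)=p_e\Pr[u\in Z_A,\ v\notin Z_A].$$

Let $j=\lceil\ln(1/\zeta)\rceil$ and $\xi=\eta/(14j\chi^2)$. For $b_v\ge1$, define the threshold $\theta_v=\xi(r_A(v)+\zeta)/b_v$.

Start from $A=\emptyset$. In each round, estimate $\theta_v$ and $\Delta_A(e)$ for every unused candidate $e$ entering such a node $v$, to additive error $\xi\zeta/(8b_v)$. Insert one link whose estimated gain is at least $3/4$ of its estimated threshold, and stop if there is none. There are at most $m+1$ rounds, so polynomially many simulations make all estimates accurate with probability $1-\delta$. On that event, every inserted link has $\Delta_A(e)\ge\theta_v/2$, and at the end every unused link has $\Delta_A(e)\le\theta_v$.

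The quantity $r_A(v)+\zeta$ never decreases and lies in $[\zeta,2]$. An insertion at $v$ multiplies it by at least $1+\xi/(2b_v)$. Hence $|A_v|\le4b_v\xi^{-1}\ln(2/\zeta)$, as required.

Fix $B$ and $t$. Let $\mathcal E$ be the event $R_B(t)\cap Z_A\ne\emptyset$, and let $\rho=\Pr[\mathcal E]\ge r_B(t)$. If $\mathcal E$ holds and $t\notin Z_A$, some live path in $G(B)$ leaves $Z_A$ through a link of $B\setminus A$ and then stays outside $Z_A$ until it reaches $t$. Given $Z_A$, links outside $A$ and edges with tails outside $Z_A$ keep their original law. Therefore

$$\rho\le r_A(t)+\sum_{e=\langle u,v\rangle\in B\setminus A}\Delta_A(e)\tau_B(v,t)\le r_A(t)+\xi\sum_v\tau_B(v,t)\big(r_A(v)+\zeta\big).$$

By Harris's inequality and Lemma 3.2,

$$\sum_v\tau_B(v,t)r_A(v)\le\mathbb E\big[|R_B(t)|\mathbf 1_{\mathcal E}\big]\le2j\chi^2(\rho+\zeta)^{1-1/j}\le2\mathrm ej\chi^2(\rho+\zeta).$$

Also $\sum_v\tau_B(v,t)\le\chi$. It follows that $\rho\le r_A(t)+\frac\eta2(\rho+\zeta)$, and so $\rho+\zeta\le(1+\eta)(r_A(t)+\zeta)$. ∎

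With $\zeta=1/n$, this gives $\mathrm{OPT}\le(1+2\eta)\sigma(A)$ whenever some optimal $B$ has $\chi(B)\le\chi$.

## 6 Hardness Results

### 6.1 Per-User Budgets

**Theorem 6.1.** *There is an absolute constant $\gamma>0$ with the following property. In each setting below, given an instance and a number $X$, it is NP-hard to distinguish $\mathrm{OPT}\ge X$ from the case in which every $\alpha$-feasible set has spread below $Xn^{-\gamma}$.*

*(a) $\alpha=1$, under either model, with existing and candidate weights entering each node summing to at most $1/2$.*

*(b) Any constant $\alpha\ge1$, under IC, on acyclic networks in which these weights sum to at most 1 and $\chi(E_{\mathcal C})\le(2\alpha)^{O(1)}$.*

The spread can be estimated by sampling, so the theorem rules out the corresponding approximation algorithms unless NP $\subseteq$ BPP.

We use Label Cover in the form obtained by applying parallel repetition [19] to 3SAT-5 [10]. An instance with parameter $d$ is a simple bipartite graph $(U,W,F)$ with left degree $3^d$ and right degree $5^d$. Each edge $f=(u,w)$ has a map $\pi_f:[7^d]\to[2^d]$, and $f$ is satisfied if $\pi_f$ sends the label of $u$ to the label of $w$. There is an absolute $c>0$ such that, for each fixed $d\ge1$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $2^{-cd}$ fraction of $F$.

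A *gadget* is an instance with one seed $s$ and a sink $o$ that has no outgoing edges. We amplify gaps by the standard device of chaining copies.

**Lemma 6.2.** *Fix constants $0<z<y\le1$. Suppose it is NP-hard to distinguish gadgets in which some feasible $B$ has $r_B(o)\ge y$ from those in which every $\alpha$-feasible $A$ has $r_A(o)\le z$. Then the gap problem of Theorem 6.1 is NP-hard with $\gamma=\kappa/3$, where $\kappa=\ln(y/z)/\ln(1/z)$.*

*Proof.* Let the gadget have $N$ nodes. Chain $\ell=\lceil\ln N/\ln(1/z)\rceil$ copies, identifying each sink with the next source and keeping only the first source as a seed. Give the last sink $K=\lceil\ell Nz^{-\ell}\rceil$ new followers, each through an edge of weight $1/2$.

In both models, the activation probability of the last sink is the product of the values of the copies. The spread is thus at least $Ky^\ell/2$ in the first case and at most $\ell N+Kz^\ell/2\le3Kz^\ell/2$ in the second. The ratio is at least $z^{-\kappa\ell}/3\ge N^\kappa/3$. Since $n=O(N^2\log N)$, this exceeds $n^{\kappa/3}$ for large $N$. ∎

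The construction preserves acyclicity and the weight bounds in Theorem 6.1.

**Proof of Theorem 6.1(a).** Take $d=1$ and write the right labels as $0,1$. Let $a=1/14$, and let $q$ be a small constant. Besides $s$ and $o$, create nodes $u$ and $u^\ell$ for $u\in U$, $\ell\in[7]$; nodes $w$ and $w^i$ for $w\in W$, $i\in\{0,1\}$; and nodes $x_{f,i}$ for $f\in F$, $i\in\{0,1\}$. Add the following edges.

* For each $f=(u,w)$ and all $\ell,i$, add $\langle x_{f,\pi_f(\ell)},u^\ell\rangle$, $\langle x_{f,1-i},w^i\rangle$ and $\langle w,x_{f,i}\rangle$, each of weight $a$.
* Add all edges $\langle s,x_{f,i}\rangle$ with weight $q$, and all edges $\langle u,o\rangle$ with weight $q/|U|$.

The candidates are $\langle u^\ell,u\rangle$ and $\langle w^i,w\rangle$, with weight $a$ and budget 1 at each head. All incoming sums are at most $1/2$. By monotonicity we may assume that every budget is used, so solutions correspond to labelings.

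Fix $u$ with label $\ell$, and let $X_u$ count the $x$-nodes in its RR set. Each of the three edges $f=(u,w)$ supplies the node $x_{f,\pi_f(\ell)}$, which has a path of length 2 to $u$. If $w$ has label $i$, the five nodes $x_{f',1-i}$ with $f'\ni w$ have paths of length 5 to $u$. There is one exception: when $f$ is violated, one of these five is $x_{f,\pi_f(\ell)}$ itself.

No other $x$-node reaches $u$, and each of these has exactly one simple path to $u$. In both models, therefore, $X_u\le18$ and

$$\mathbb EX_u=3a^2+(15-\nu_u)a^5,$$

where $\nu_u$ counts the violated edges at $u$.

Under LT, $r(u)=q\,\mathbb EX_u$ and $r(o)=\frac q{|U|}\sum_ur(u)$. Under IC, these identities hold up to factors in $[1-18q,1]$ and $[1-q,1]$ respectively, because $kp(1-kp)\le1-(1-p)^k\le kp$. If a fraction $\nu$ of $F$ is violated, $r(o)$ is thus between $1-19q$ and 1 times

$$q^2\big(3a^2+(15-3\nu)a^5\big).$$

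For a small enough constant $q$, the cases $\nu=0$ and $\nu\ge1-2^{-c}$ give absolute constants $y>z$. Lemma 6.2 completes the proof. ∎

**Proof of Theorem 6.1(b).** We encode each right label by the choices of many users. A test for label $j$ listens to a group of these users. If they chose $j$, they bring independent chances of activation. Otherwise they all repeat the same few chances.

Let $d$ be the least integer with $2^{cd/2}\ge32\alpha^2$, and put

$$I=7^d,\quad J=2^d,\quad\mu=2^{-cd},\quad D=\lceil4J^2/\mu\rceil,\quad Q=D^2,\quad q=1/Q .$$

*Construction.* For each $w\in W$, create *relays* $(w,j,i)$ for $j\in[J]$ and $i\in[Q]$, each with an edge of weight $q$ from $s$. Also create *members* $(w,x)$ for $x\in[Q]^J$. Member $(w,x)$ has budget 1 and, for each label $j$, a candidate of weight $1/J$ from $(w,j,x_j)$.

A *line in direction $j$* is a set of $Q$ members of $w$ that agree outside coordinate $j$. For each line $\Lambda$, build layers $Y_0,\dots,Y_D$. Here $Y_0$ is one new node $t_\Lambda$, each intermediate layer has $Q$ new nodes, and $Y_D=\Lambda$. Join every node of $Y_{i+1}$ to every node of $Y_i$ with weight $1/Q$.

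For $u\in U$ and $\ell\in[I]$, create a node $u^\ell$. It has an edge from $t_\Lambda$ for every $f=(u,w)$ and every line $\Lambda$ of $w$ in direction $\pi_f(\ell)$. These edges have equal weights summing to 1. Node $u$ has budget 1 and candidates $\langle u^\ell,u\rangle$ of weight $1/I$. Finally, add the edges $\langle u,o\rangle$ with weight $1/|U|$.

The gadget is acyclic, has incoming sums at most 1, and has polynomial size for fixed $\alpha$.

*The layers.* Let $X_i=|R(t_\Lambda)\cap Y_i|$. Given $X_i$, the variable $X_{i+1}$ is binomial with parameters $Q$ and $1-(1-1/Q)^{X_i}$. Its mean lies between $X_i-X_i^2/(2Q)$ and $X_i$, and its second moment is at most $X_i^2+X_i$. Hence $\mathbb EX_i^2\le i+1$ and

$$1/2\le\mathbb EX_D\le1 .$$

Let $s_i$ be the probability that the RR set of a layer node reaches $i$ layers further. By Harris's inequality, $s_{i+1}\le1-(1-s_i/Q)^Q\le s_i-s_i^2/4$. Thus $1/s_{i+1}\ge1/s_i+1/4$, and $\Pr[X_D>0]\le4/D$.

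*Completeness.* Let every left node and every member follow a satisfying labeling. On a line of $w$ in the direction of its label, the members use distinct relays. They are therefore active independently, each with probability $q/J$.

Since $1-(1-p)^k\ge kp/2$ whenever $kp\le1$, such a line has $r(t_\Lambda)\ge q/(4J)$. Applying the same inequality at $u^\ell$ and at $o$ gives

$$r(o)\ge y:=\frac q{16IJ}.$$

*Soundness.* Fix an $\alpha$-feasible set and a line $\Lambda$ in direction $j$. Let $\phi_\Lambda$ be the fraction of its members whose lists contain label $j$. The expected number of relays of type $j$ in $R(t_\Lambda)$ is at most $\phi_\Lambda/J$. Only $J-1$ relays of other types are adjacent to $\Lambda$, and reaching one requires $X_D>0$. Thus

$$r(t_\Lambda)\le q\,(\phi_\Lambda/J+4J/D).$$

Label each $u$ by a uniform element of its list. Label each $w$ by a uniform element of the list of a uniform member, treating empty lists arbitrarily. This satisfies at most a $\mu$ fraction of $F$ in expectation. Identifying lists with sets of labels, we obtain

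$$\mathbb E_{f=(u,w)}\sum_{\ell\in A_u}\Pr_x\big[\pi_f(\ell)\in A_{(w,x)}\big]\le\alpha^2\mu .$$

The lines in one direction partition the members of $w$, so a union bound gives

$$r(o)\le\frac q{IJ}\Big(\alpha^2\mu+\frac{4\alpha J^2}D\Big)\le z:=\frac{2\alpha^2\mu q}{IJ}.$$

Now $y/z\ge2^{cd/2}$ and $1/z=2^{O(d)}$. The exponent $\kappa$ in Lemma 6.2 is therefore bounded below by a positive constant independent of $\alpha$.

Finally, the chained network is layered, with $D+5$ layers per copy. All incoming sums are at most 1, and those at relays equal $q\le1/2$. Summing over walks gives $\chi(E_{\mathcal C})=O(D)=(2\alpha)^{O(1)}$. ∎

### 6.2 A Global Budget

We return to the single budget of IMA, now with arbitrary candidates.

**Theorem 6.3.** *Consider either model on acyclic networks whose existing and candidate weights entering each node sum to at most $1/2$. Suppose a deterministic polynomial-time algorithm exceeds a global budget by a factor of at most $\alpha$ and achieves a $1/\rho$ fraction of the optimum. Then Densest $k$-Subgraph on $N$ vertices has an $O(\alpha^2\rho)$-approximation, where $\alpha$ and $\rho$ are evaluated at $n=N^{O(1)}$. In particular, under ETH, $\alpha$ and $\rho$ cannot both be polylogarithmic.*

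*Proof.* For each vertex $x$ of the input graph, create nodes $x_1,\dots,x_4$, edges $\langle s,x_1\rangle$ and $\langle x_4,o\rangle$, and candidates $\langle x_1,x_2\rangle$ and $\langle x_3,x_4\rangle$. Add $\langle x_2,y_3\rangle$ for each ordered adjacent pair $(x,y)$. Give all $m_0$ of these edges and candidates weight $q=1/(2m_0)$. Attach $\lceil N/q^5\rceil$ followers to $o$ with weight $1/2$, and set the budget to $2k$.

Let $X$ and $Y$ be the sets of vertices whose first and second candidates are chosen, and let $e(X,Y)$ count the adjacent pairs in $X\times Y$. Under LT, $r(o)=q^5e(X,Y)$. Under IC, $r(o)$ lies between half of this value and the full value. For the lower bound, sum over the disjoint events that one path is live and the rest of the $m_0$ edges are not.

If the densest $k$-subgraph has $e^*$ edges, the optimal spread is $\Omega(Ne^*)$. Any solution has spread $O(N(1+e(X,Y)))$. So either a single edge is an $O(\rho)$-approximation, or $X\cup Y$ has at most $2\alpha k$ vertices and spans $\Omega(e^*/\rho)$ edges. Deleting minimum-degree vertices until $k\ge2$ remain keeps an $\Omega(\alpha^{-2})$ fraction of these edges.

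Under ETH, Densest $k$-Subgraph has no polynomial-time $N^{1/(\log\log N)^{c'}}$-approximation for some constant $c'$ [18]. This proves the last claim. ∎

## 7 Conclusion

Links between ordinary users can be recommended with provable guarantees when budgets are attached to their recipients and lists may be lengthened. This holds under LT whenever the longer lists give valid weights, and under IC when RR sets have bounded expected size. Exact budgets, a global budget, and unrestricted IC networks each lead to strong hardness. We have not determined the best tradeoff between $\alpha$ and the ratio. In particular, it remains open whether constant $\alpha$ allows a constant ratio for the total spread under LT, and whether the present guarantees can be obtained in near-linear time.
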